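# A product law for data sparsity in multi-output kernel regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many training observations must be kept in order to recompute an accurate multi-output kernel regressor, when the target lies in a ball of a reproducing kernel Hilbert space (RKHS) with bounded kernel. For smooth strongly convex losses and bounded outputs, we build a weighted subsample whose size is, up to logarithms, a product of two effective dimensions: that of the inputs and that of the dual vectors. Separable Lipschitz losses are covered under a two-sided noise condition, with one additional term. For least squares with an arbitrary bounded output set, for joint quantile regression and for joint expectile regression, a product of this form is minimax optimal up to logarithms among all selection and reconstruction rules. The lower bound holds whenever the RKHS contains the constants and the effective dimensions exceed a constant. In particular, with $n$ observations and input dimension $d\ge\log^2n$, a squared error of order $d/n$ for a fine grid of quantiles of $q\le n/d$ responses takes about $\sqrt{nqd}$ observations. For expectiles it takes about $n^{1/4}(qd)^{3/4}$.

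**Keywords:** Sample compression, Quantile regression, Expectile regression, Effective dimension.

## 1. Introduction

Support vectors play two roles. They are the centres of a kernel expansion, and they determine the estimator, since training on them alone returns the same function. With $p$ outputs, the first role is well understood. The Nyström method needs about $d$ centres, where $d$ is the effective dimension of the inputs (Rudi et al., 2015). However, each centre then carries $p$ coefficients computed from the whole sample. The cost of having many outputs shows in the second role, which is our subject.

Sangnier et al. (2017) introduced $\epsilon$-insensitive versions of general multivariate losses, so that all outputs share a single set of support vectors. Their main applications are the joint estimation of several quantiles or expectiles. Their risk bound has a bias linear in $\epsilon$, and the size of the support is assessed numerically. For one output and fixed $\epsilon$, that size is typically linear in the sample size $n$ (Steinwart and Christmann, 2008). For joint quantiles, a point is discarded only if all the quantiles predicted there lie within $\sqrt2\epsilon$ of each other. This leaves open how small a shared support can be when no accuracy is to be lost.

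Existing reductions give two kinds of answers. Carathéodory's theorem, or simply storing the coefficients, gives a size of about $pd$ (see Hanneke et al., 2025, for this approach to data selection). Coresets can be independent of $p$ (Boutsidis et al., 2013; Woodruff and Yasuda, 2024) and exist for the pinball loss (Li et al., 2020). Their size is at least of order $d/\lambda$ for a relative error $\lambda$, which is the whole sample at the statistical precision $\lambda=d/n$. Likewise, importance sampling of $m$ points converges at the rate $m^{-1/2}$ (Vayness and Sangnier, 2026). The closest positive result is that of Gong et al. (2024), who nearly keep the full-sample rate with about $\sqrt n$ points for scalar ridge regression with a finite-rank kernel. Broadbent et al. (2025) give algorithms for compressing a whole conditional distribution. We know of no earlier characterization of the size needed in terms of the outputs.

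We show that this size is governed by the covariance of the dual vectors, that is, of the gradients of the loss. At squared error $\lambda$, its effective dimension replaces both $p$ and $1/\lambda$, up to an additional term for nonsmooth losses (Section 3). We evaluate it for least squares, quantiles and expectiles, where it can be polynomially smaller than both (Section 4). In these three problems, no other method does better by more than logarithmic factors (Section 5). Section 6 describes the selection algorithm, and all proofs are in the appendix.

## 2. Framework

**Notations** We equip $\mathbb R^p$ with the normalized inner product $\langle u,v\rangle=\frac1p\sum_ju_jv_j$ and its norm $|\cdot|$. Gradients refer to this inner product. Norms of scalar functions are extended to $\mathbb R^p$-valued functions by averaging their squares over coordinates. The effective dimension of a positive trace-class operator $A$ is
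$$N_\lambda(A)=\operatorname{tr}A(A+\lambda)^{-1},\qquad\lambda\in(0,1].$$
The letters $c,C,C_0,C_1,\dots$ denote positive constants that depend only on the parameters $a,b,R$ introduced below. In particular, they do not depend on $p$.

**General framework** Let $\mathcal H$ be a separable RKHS with measurable kernel $k$ such that $k(x,x)\le1$. We observe $2n$ independent copies of $Z=(X,Y)$, with law $P$ and $Y\in\mathbb R^p$. The two halves of the sample have empirical measures $\tilde P_n$ and $P_n$, and $Z_1,\dots,Z_n$ is the second half. We write $\|\cdot\|_2$ for the $L^2$ norm under the law of $X$, and $\Sigma=\mathbb E\,k(X,\cdot)\otimes k(X,\cdot)$.

Given a convex loss $\ell$, the reference estimator solves
$$\underset{f\in\mathcal F}{\text{minimize}}\ \ \tilde P_n\,\ell(y-f(x)).\tag{P1}$$
We fix $R\ge1$ and work under one of two assumptions.

**(S)** The loss $\ell$ is $a$-strongly convex, $\nabla\ell$ is $b$-Lipschitz, $\nabla\ell(0)=0$ and $|Y|\le R$. The class is $\mathcal F=\{f\in\mathcal H^p:\|f\|_{\mathcal H}\le R\}$, and some $f^*\in\mathcal F$ satisfies $\mathbb E[\nabla\ell(Y-f^*(X))\mid X]=0$.

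**(L)** The loss is $\ell(\xi)=\frac1p\sum_j\ell_j(\xi_j)$, where each $\ell_j$ is convex and 1-Lipschitz with right derivative $\ell_j'$. We put $\nabla\ell(\xi)=(\ell_j'(\xi_j))_j$. The class is $\mathcal F=\{f:\max_j\|f_j\|_{\mathcal H}\le R\}$. For some $f^*\in\mathcal F$, the functions $\Psi_j(x,t)=-\mathbb E[\ell_j'(Y_j-f_j^*(x)-t)\mid X=x]$ satisfy
$$a\min(|t|,1)\le\operatorname{sign}(t)\,\Psi_j(x,t)\le b|t|$$
for all $j$, all $t\neq0$ and almost all $x$.

For the pinball loss, (L) holds when the conditional density is bounded above, and bounded below near each quantile (compare Steinwart and Christmann, 2011). Under either assumption, the *dual vector* $\alpha^*=\nabla\ell(Y-f^*(X))$ is centred given $X$. We denote its covariance by
$$\Gamma=\mathbb E\,\alpha^*\otimes\alpha^*.$$

**Compression schemes** Following Littlestone and Warmuth (1986), a *scheme* has two parts. An encoder sees the sample and sends a list of $m$ of its observations, together with $B$ bits. A decoder computes $\hat f$ from this message alone. They may share randomness. The *cost* is $m+B/\log n$ and the *risk* is $\mathbb E\|\hat f-f^*\|_2^2$. For instance, an $\epsilon$-insensitive estimator without intercept and with fixed parameters is a scheme whose cost is its number of support vectors.

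## 3. Data sparsity and the covariance of the dual vectors

Our decoder retrains on a weighted subsample $S$. Given centres whose kernel sections span a subspace $V\subset\mathcal H$, and weights $w_i>0$, it solves
$$\underset{f\in\mathcal F\cap V^p}{\text{minimize}}\ \ \sum_{i\in S}w_i\,\ell(Y_i-f(X_i)).\tag{P2}$$
Let $T=1$ under (S) and $T=\lambda^{-1/2}$ under (L).

**Theorem 1 (Data sparsity)** *Assume (S) or (L). Let $\max(1,N_\lambda(\Sigma))\le d\le1/\lambda$ and $n\lambda\ge C_0(d+\log^2n)$. Algorithm 1 selects at most $Cd\log n$ centres and a set $S$, with weights of $O(\log n)$ bits each, such that any solution $\hat f$ of (P2) satisfies*
$$\mathbb E\|\hat f-f^*\|_2^2\le C\lambda,\qquad\mathbb E|S|\le C\,d\log n\,\big(N_\lambda(\Gamma)\log n+T\big).$$

When $d\ge\log^2n$, the theorem applies down to $\lambda\asymp d/n$, the usual rate for (P1). One always has $N_\lambda(\Gamma)\le\min(p,C/\lambda)$, and these two extremes correspond to the sizes $pd$ and $d/\lambda$ of the introduction.

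The target need not be close to the leading eigenspace of $\Gamma$. The weights correct the sampling error in that eigenspace. In the other directions, the noise is small enough for the retained observations to estimate the target without correction.

## 4. Examples

We consider three classes of distributions, in which the law of $X$ is arbitrary. Each class comes with an *output dimension* $D_{\rm out}(\lambda)$.

### 4.1. Least mean squares

Let $\ell=\frac12|\cdot|^2$, and let $\mathcal Y$ be any subset of the unit ball that contains 0. The class consists of all laws such that $Y\in\mathcal Y$ and $\mathbb E[Y\mid X=\cdot]\in\mathcal F$, so that (S) holds. We set
$$D_{\rm out}(\lambda)=\sup N_\lambda(\mathbb E\,Y\otimes Y),$$
where the supremum is over all laws on $\mathcal Y$.

### 4.2. Quantile regression

There are $q$ real responses and $r$ levels $\tau_k=\frac14+\frac{k-1}{2r}$, $1\le k\le r$. Thus $p=qr$, and $Y$ contains $r$ copies of each response. The loss at level $\tau$ is $(\tau-\mathrm I_{\xi<0})\xi$. The class consists of all laws satisfying (L) with $a=1/4$ and $b=2$. We set
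$$D_{\rm out}(\lambda)=\min\big(qr,\ q^{1/2}\lambda^{-1/2},\ \lambda^{-1}\big).$$

### 4.3. Expectile regression

The layout is the same, but the responses lie in $[0,1]$ and the loss at level $\tau$ is $\frac12|\tau-\mathrm I_{\xi<0}|\xi^2$. The class consists of all laws whose vector of conditional expectiles has $\mathcal H$-norm at most $R$. Then (S) holds with $a=1/4$ and $b=1$. We set
$$D_{\rm out}(\lambda)=\min\big(qr,\ q^{3/4}\lambda^{-1/4},\ \lambda^{-1}\big).$$

**Proposition 2** *In each of the three classes, $N_\lambda(\Gamma)\le CD_{\rm out}(\lambda)$.*

## 5. Optimality

Let $D_{\rm in}(\lambda)$ be the supremum of $N_\lambda(\Sigma)$ over all laws of $X$.

**Theorem 3 (Product law)** *Consider one of the classes of Section 4. Assume that $\mathcal H$ contains the constant function $\mathbb 1$, that $R\ge1+\|\mathbb 1\|_{\mathcal H}$, and that*
$$D_{\rm in}(\lambda)\ge320,\qquad n\lambda\ge C_0\big(D_{\rm in}(\lambda)+\log^2n\big).$$
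*For least squares, assume also that $D_{\rm out}(\lambda)\ge8$.*

1. *There is a scheme that has, throughout the class, risk at most $C\lambda$ and expected cost at most $CD_{\rm in}(\lambda)D_{\rm out}(\lambda)\log^2n$.*
2. *Any scheme whose expected cost is at most $cD_{\rm in}(\lambda)D_{\rm out}(\lambda)/\log n$ throughout the class has risk at least $c\lambda$ for some law in the class.*

The scheme in part 1 is that of Theorem 1, except for quantile regression with $p<\lambda^{-1/2}$, where it stores the Nyström coefficients. Table 1 spells out the result at the statistical precision.

| Target | Necessary and sufficient cost, up to logarithms |
|---|---|
| Conditional mean of $Y\in\mathcal Y$ | $d\,D_{\rm out}(d/n)$ |
| $r$ expectiles of $q$ responses | $\min\big(qrd,\ n^{1/4}(qd)^{3/4},\ n\big)$ |
| $r$ quantiles of $q$ responses | $\min\big(qrd,\ \sqrt{nqd},\ n\big)$ |

Table 1: Theorem 3 when $d=D_{\rm in}(\lambda)\ge\log^2n$ and $\lambda\asymp d/n$.

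Thus, beyond a threshold, further levels are free. On a fine grid of levels, sharing a support between $q$ responses multiplies its size by $\sqrt q$ for quantiles and by $q^{3/4}$ for expectiles, until it reaches $n$.

Suppose for example that $D_{\rm in}(\lambda)\asymp\lambda^{-\zeta}$ with $0<\zeta<1$, as for Sobolev kernels, and that $q=1$. Up to logarithms, the rate $n^{-1/(1+\zeta)}$ then costs $n^{\zeta/(1+\zeta)}$ for one level, $n^{(\zeta+1/4)/(1+\zeta)}$ for a fine grid of expectiles, and $n^{(\zeta+1/2)/(1+\zeta)}$ for a fine grid of quantiles.

## 6. A selection algorithm

### 6.1. Description

The first half of the sample provides a pilot estimator. We then draw points from the second half and adjust their weights, so that their gradient at the pilot matches that of the whole second half. This is a form of calibration (Deville and Särndal, 1992). It is also a quadrature problem, for which the role of the effective dimension is known from Bach (2017), and positive weights are studied by Hayakawa et al. (2022). Here the weights must in addition stay comparable to the sampling weights, so that the objective keeps its curvature.

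**Algorithm 1** Calibrated selection.

1. Put $\|h\|_n^2=\tilde P_nh^2+\lambda\|h\|_{\mathcal H}^2$, $\kappa(x)=\sup_{h\neq0}h(x)^2/\|h\|_n^2$ and $s(x)^2=1+\kappa(x)/d$. Draw $\lceil C_1d\log n\rceil$ centres independently from the first half, with probabilities proportional to $s^2$. This defines $V$.
2. Let $\tilde f$ be the $\mathcal H$-orthogonal projection on $V^p$ of a solution of (P1). Put $\tilde\alpha(z)=\nabla\ell(y-\tilde f(x))$.
3. Equip $V^p$ with $\|\cdot\|_n$. Define $\xi(z)\in V^p$ by $\langle\xi(z),u\rangle_n=\langle\tilde\alpha(z),u(x)\rangle$ for all $u\in V^p$, and let $\xi_i=\xi(Z_i)$.
4. Let $\nu_i=s(X_i)^2/(nP_ns^2)$. Among probability vectors $\pi\ge\nu/2$, choose one that minimizes $\log\det(A_\pi+\lambda)$, where $A_\pi=n^{-2}\sum_i\xi_i\otimes\xi_i/\pi_i$.
5. Let $m=\lceil C_1(N_\lambda(A_\pi)+dT)\log n\rceil$. Draw $I_1,\dots,I_m$ independently from $\pi$, and look for $\rho\in[\frac12,\frac32]^m$ such that
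$$\Big\|\sum_{l=1}^m\frac{\rho_l\,\xi_{I_l}}{mn\pi_{I_l}}-P_n\xi\Big\|_n\le\sqrt\lambda .$$
If there is none, draw again.
6. Return $S=\{I_1,\dots,I_m\}$ with weights $w_i=\sum_{l:I_l=i}\rho_l/(mn\pi_i)$, rounded up to multiples of $n^{-3}$.

### 6.2. Calibration

**Lemma 4** *Whatever the data, a draw in step 5 is accepted with probability at least $1/2$.*

Step 4 is a regularized Lewis change of density. The proof adapts the $\ell_1$ embedding argument of Talagrand (1990) and Cohen and Peng (2015).

### 6.3. Curvature

For the accepted draw, let $Q_m=\sum_l\delta_{Z_{I_l}}/(mn\pi_{I_l})$. Given $f^\circ\in\mathcal F$, the remainder of the loss in a direction $u$ is
$$\mathcal D_u(z)=\ell(y-f^\circ(x)-u(x))-\ell(y-f^\circ(x))+\langle\nabla\ell(y-f^\circ(x)),u(x)\rangle\ \ge0.$$

**Lemma 5** *Under the assumptions of Theorem 1, let $(f^\circ,Q)$ be either $(f^*,\tilde P_n)$ or $(\tilde f,Q_m)$. There is a random variable $\Delta\ge0$, with $\mathbb E\Delta\le C(\lambda+\mathbb E\|f^\circ-f^*\|_2^2)$, such that*
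$$Q\mathcal D_u\ge c\|u\|_2^2-\Delta\qquad\text{for all }u\in\mathcal F-f^\circ.$$

Under (L), the lemma needs only about $d/\sqrt\lambda$ points, whereas a direct contraction argument would need $d/\lambda$. The proof applies the Gaussian PAC-Bayes margin technique (Langford and Shawe-Taylor, 2002) at every scale of the residuals.

## 7. Conclusion

In the three well-specified problems considered here, minimax data sparsity is the product of an input and an output dimension, within a factor $\log^3n$. The result concerns what must be stored. It does not speed up training, since the pilot uses half of the sample. It remains to close the logarithmic gap, and to decide whether the term $T$ can be removed for the decoder (P2) under (L).

## Appendix A. Upper bounds

The constants are chosen in the order $C_2$ (Section A.3), $C_1$, $C_0$, each large enough given the previous ones.

### A.1. Preliminaries

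The map $N_\lambda$ is nondecreasing. Since $A(A+\lambda)^{-1}$ is bounded by both $I$ and $A/\lambda$, every orthogonal projection $\Pi$ satisfies
$$N_\lambda(A)\le\operatorname{rank}\Pi+\operatorname{tr}((I-\Pi)A)/\lambda.\tag{1}$$
If $\Pi$ is the spectral projection of $A$ on $[\lambda,\infty)$, the right-hand side is at most $2N_\lambda(A)$.

We use the following standard consequence of the operator Bernstein inequality (Minsker, 2017).

**(B)** Let $v,v_1,\dots,v_m$ be i.i.d. in a separable Hilbert space, with $\mathbb E\,v\otimes v\preceq2I$ and $\|v\|^2\le B$, where $1\le B\le n$. If $m\ge CB\log n$, then $\|\frac1m\sum_lv_l\otimes v_l-\mathbb E\,v\otimes v\|\le1/8$ with probability at least $1-1/n$.

Call an event *negligible* if it has probability $O(1/n)$. Squared errors are at most $4R^2$, $|S|\le n$ and $1/n\le\lambda$. Negligible events can therefore be discarded from the expectations in Theorem 1.

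Let $\|h\|_\lambda^2=\|h\|_2^2+\lambda\|h\|_{\mathcal H}^2$ and $\kappa_0(x)=\sup_{h\ne0}h(x)^2/\|h\|_\lambda^2$. This is the squared norm of the representer of evaluation at $x$. We have $\kappa_0\le1/\lambda$ and $P\kappa_0=N_\lambda(\Sigma)\le d$. Apply (B) to these representers, and Chernoff's bound to $\lambda\kappa_0$. Outside a negligible event, both $P'=\tilde P_n$ and $P'=P_n$ satisfy
$$|P'h^2-Ph^2|\le\tfrac18\|h\|_\lambda^2\ \text{ for all }h,\qquad P'\kappa_0\le3d.\tag{2}$$
Then $\|\cdot\|_n^2$ and $\|\cdot\|_\lambda^2$ are within a factor 2, and so are $\kappa$ and $\kappa_0$. Hence $\tilde P_ns^2\le7$, $P_ns^2\le7$, and
$$\kappa_0\le2ds^2,\qquad Ps^2\le3,\qquad s^2\le2/(\lambda d).\tag{3}$$
The bound $P_ns^2\le7$ also gives
$$1/(n\pi_i)\le14/s(X_i)^2.\tag{4}$$

Next, apply (B) to the $\|\cdot\|_n$-representers of the centres, each divided by the square root of $n$ times its sampling probability. Their squared norms are at most $7d$. Outside a negligible event, every $h$ that vanishes at the centres thus satisfies $\tilde P_nh^2\le\|h\|_n^2/8$, so that $\|h\|_n^2\le2\lambda\|h\|_{\mathcal H}^2$. Therefore the $\mathcal H$-orthogonal projection $\Pi_V$ satisfies
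$$\|h-\Pi_Vh\|_2^2\le4\lambda\|h\|_{\mathcal H}^2\qquad\text{for all }h.\tag{5}$$

When studying steps 3–6, we condition on the first half and on the centres, and assume that they satisfy (2) and (5).

### A.2. Calibration

**Proof (Lemma 4)** All norms are $\|\cdot\|_n$. Write $A=A_\pi$, $\eta_i=\xi_i/(n\pi_i)$ and $v_i=(A+\lambda)^{-1/2}\eta_i$. Let $E$ denote the mean under $\pi$, and $E_m$ the mean over the draw. Then $E\eta=P_n\xi$, $E\,\eta\otimes\eta=A$ and $E\,v\otimes v\preceq I$.

The partial derivative of $\log\det(A_\pi+\lambda)$ in $\pi_i$ is $-\|v_i\|^2$. By optimality, every index with $\pi_i>\nu_i/2$ maximizes $\|v_i\|$. These indices have total mass at least $1/2$, so
$$\max_i\|v_i\|^2\le2E\|v\|^2=2N_\lambda(A)=:B.$$

For $u\in V^p$, put $g_u=\langle\eta,u\rangle$ and $\|u\|_\star=E|g_u|+\sqrt\lambda\|u\|$. Let $e=\frac1m\sum_l\varepsilon_lv_{I_l}$, with independent random signs $\varepsilon_l$. From the identity $(A+\lambda)^{1/2}u=E[g_uv]+\lambda(A+\lambda)^{-1/2}u$, we get
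$$\Big|\frac1m\sum_l\varepsilon_lg_u(I_l)\Big|=|\langle e,(A+\lambda)^{1/2}u\rangle|\le\|u\|_\star\Big(\max_i|\langle e,v_i\rangle|+\|e\|\Big).$$
We have $\mathbb E\|e\|\le\sqrt{B/m}$. For fixed $i$, the variables $\varepsilon_l\langle v_{I_l},v_i\rangle$ are bounded by $B$ and have variance at most $B$. Bernstein's maximal inequality gives
$$\mathbb E\max_i|\langle e,v_i\rangle|\le C\big(\sqrt{B\log n/m}+B\log n/m\big).$$
For $C_1$ large, the Rademacher average of $\{g_u:\|u\|_\star\le1\}$ is thus at most $1/100$. By symmetrization, contraction and Markov's inequality, with probability at least $1/2$,
$$|(E-E_m)g_u|+\big|(E-E_m)|g_u|\big|\le\tfrac14\|u\|_\star\qquad\text{for all }u.$$

The set $\{\frac1m\sum_l\rho_l\eta_{I_l}:\rho\in[\frac12,\frac32]^m\}$ is convex and compact, with support function $E_mg_u+\frac12E_m|g_u|$. On the above event, its distance to $E\eta$ is
$$\sup_{\|u\|\le1}\Big\{(E-E_m)g_u-\tfrac12E_m|g_u|\Big\}\le\sup_{\|u\|\le1}\Big\{\tfrac14\|u\|_\star-\tfrac12E|g_u|\Big\}\le\sqrt\lambda.\qquad\blacksquare$$

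As a consequence, passing from an arbitrary draw to the accepted one at most doubles the expectation of any nonnegative variable.

### A.3. Curvature

**Proof (Lemma 5)** Let $\Delta=\sup_u(c\|u\|_2^2-Q\mathcal D_u)$. It lies in $[0,4cR^2]$, so negligible events can again be discarded.

*Case (S).* Here $\mathcal D_u\ge\frac a2|u(x)|^2$. It is enough to show that $Qh^2\ge Ph^2-\|h\|_\lambda^2/4$ for all $h\in\mathcal H$, and to average over coordinates. For $\tilde P_n$, this follows from (2). For $Q_m$, apply (B) to the $\|\cdot\|_\lambda$-representers divided by $\sqrt{n\pi_i}$, whose squared norms are at most $28d$ by (3) and (4). Then use (2).

*Case (L).* It suffices to prove the lemma for one coordinate and then to average. We fix a coordinate and drop its index. If $Q=\tilde P_n$, we redefine $s^2=1+\kappa_0/d$, so that (3) holds in both situations.

*Step 1: an exponential inequality.* Let $\theta=C_2d\log n/\sqrt\lambda$. Then $m\ge28\theta$. By (3) and the assumption on $n$, we also have $\theta s\le C_2\sqrt{2d}\log n/\lambda\le n$.

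Let $G$ be the event $\{P_ns^2\le7\}$ if $Q=Q_m$, and the sure event otherwise. We claim that every fixed function $F$ with $0\le F\le2s$ satisfies
$$\mathbb E\big[\mathrm I_G\exp(\theta(PF/4-QF))\big]\le2.\tag{6}$$
Indeed, $F(Z_i)/(n\pi_i)\le28$ on $G$, by (4). Using $e^{-x}\le1-x/2$ on $[0,1]$, we get $\mathbb E[e^{-\theta Q_mF}\mid\text{data}]\le2e^{-\theta P_nF/2}$ on $G$. Since $\theta F/(2n)\le1$, the same inequality gives $\mathbb Ee^{-\theta P_nF/2}\le e^{-\theta PF/4}$. The latter computation also settles the case $Q=\tilde P_n$.

*Step 2: decomposition into scales.* Consider signs $\sigma=\pm1$ and scales $t=2^i\sqrt\lambda\le R$, $i\ge0$. Put
$$\psi_{\sigma,t}(z)=\sigma\big[\ell'(y-f^\circ(x))-\ell'(y-f^\circ(x)-\sigma ts(x))\big]\in[0,2].$$
With $\sigma=\operatorname{sign}u(x)$, the remainder $\mathcal D_u(z)$ is the integral over $v\in[0,|u(x)|]$ of the nonnegative, nondecreasing function $\sigma[\ell'(y-f^\circ(x))-\ell'(y-f^\circ(x)-\sigma v)]$. The intervals $[ts,2ts)$ are disjoint, so
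$$\mathcal D_u\ge\sum_{\sigma,t}ts\,\psi_{\sigma,t}\,\mathrm I_{\sigma u\ge2ts}.\tag{7}$$

Let $e=|f^\circ-f^*|$. By (L), $\mathbb E[\psi_{\sigma,t}\mid X]\ge ats/R-(a+b)e$ whenever $ts\le R$. With $C_3=2R(a+b)/a$, it follows that
$$\mathbb E[\psi_{\sigma,t}\mid X]\ge\frac{a\,ts}{2R}\qquad\text{when }C_3e\le ts\le R.\tag{8}$$

*Step 3: one scale.* Let $W$ be a series with independent standard Gaussian coefficients in an orthonormal basis of $(\mathcal H,\|\cdot\|_\lambda)$, so that $W(x)$ has variance $\kappa_0(x)$. Let $\varsigma^2=t^2/(12d\log n)$. By (3), $\mathbb P(\varsigma W(x)>ts(x))\le n^{-3}$. The Kullback–Leibler divergence of the law of $u+\varsigma W$ from that of $\varsigma W$ is $6d\log n\,\|u\|_\lambda^2/t^2$.

Set $F_g=s\,\psi_{\sigma,t}\,\mathrm I_{\sigma g\ge3ts}$. Integrate (6) over $g=\varsigma W$ and apply Markov's inequality. Outside a negligible event, for all $O(\log n)$ pairs $(\sigma,t)$,
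$$\mathbb E_W\exp\big(\theta(PF_{\varsigma W}/4-QF_{\varsigma W})\big)\le2n^2.$$
Moreover,
$$\tfrac12s\,\psi_{\sigma,t}\mathrm I_{\sigma u\ge3ts}\le\mathbb E_WF_{u+\varsigma W}\le s\,\psi_{\sigma,t}\mathrm I_{\sigma u\ge2ts}+2sn^{-3},$$
and $Qs\le n$. The Donsker–Varadhan inequality therefore gives, for all $u$ and all scales with $t^2\le d\|u\|_\lambda^2$,
$$Q[s\,\psi_{\sigma,t}\mathrm I_{\sigma u\ge2ts}]\ge\tfrac18P[s\,\psi_{\sigma,t}\mathrm I_{\sigma u\ge3ts}]-\frac{9d\log n\,\|u\|_\lambda^2}{\theta t^2}-\frac2{n^2}.\tag{9}$$

*Step 4: summation.* Multiply (9) by $t$, and sum over both signs and these scales. The error terms add up to at most $36\|u\|_\lambda^2/C_2+C\lambda$.

For the main term, take $x$ such that $|u(x)|\ge\max(3\sqrt\lambda s(x),6C_3e(x))$. Let $t$ be the largest number of the form $2^i\sqrt\lambda$ with $3ts(x)\le|u(x)|$. This scale appears in the sum, because $|u(x)|\le2R$ and $|u(x)|\le\sqrt{2d}\,s(x)\|u\|_\lambda$. It satisfies $ts(x)>|u(x)|/6$. By (8), $ts\,\mathbb E[\psi_{\sigma,t}\mid X=x]\ge au(x)^2/(72R)$. With (7), we obtain
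$$Q\mathcal D_u\ge\frac a{576R}\big(\|u\|_2^2-9\lambda Ps^2-36C_3^2\|e\|_2^2\big)-\frac{36}{C_2}\|u\|_\lambda^2-C\lambda.$$
Since $\|u\|_\lambda^2\le\|u\|_2^2+4R^2\lambda$, taking $C_2$ large completes the proof. $\blacksquare$

### A.4. Risk and size

**Proof (Theorem 1)** In the setting of Lemma 5, an inequality $Q\mathcal D_u\le g\|u\|_\lambda$ implies
$$\|u\|_2^2\le C(g^2+\lambda+\Delta).\tag{10}$$
Note also that $|\nabla\ell(Y-f(X))|\le C$ for all $f\in\mathcal F$.

*The pilot.* If $f^*+u$ solves (P1), then $\tilde P_n\mathcal D_u\le\tilde P_n\langle\alpha^*,u\rangle$, with $f^\circ=f^*$. The linear form on the right is an average of independent centred terms. Its $\|\cdot\|_\lambda$-dual norm $g$ therefore satisfies $\mathbb Eg^2\le CP\kappa_0/n\le C\lambda$. By (10) and (5),
$$\mathbb E\|\tilde f-f^*\|_2^2\le C\lambda.\tag{11}$$
Projection reduces the norm of each coordinate, so $\tilde f\in\mathcal F\cap V^p$.

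*The risk.* Let $u=\hat f-\tilde f$ and $f^\circ=\tilde f$. The weights dominate $Q_m/2$, so optimality of $\hat f$ gives
$$\tfrac12Q_m\mathcal D_u\le\sum_iw_i\mathcal D_u(Z_i)\le\Big\langle\sum_iw_i\xi_i,u\Big\rangle_n.$$
Rounding moves $\sum_iw_i\xi_i$ by at most $Cn^{-2}\lambda^{-1/2}$, so this vector is within $C\sqrt\lambda$ of $P_n\xi$. Next, $\mathbb E\|P_n\xi-P\xi\|_n^2\le CP\kappa/n\le C\lambda$. Finally, $|\mathbb E[\tilde\alpha\mid X]|\le b|\tilde f(X)-f^*(X)|$ under both assumptions, whence $\|P\xi\|_n\le\sqrt2\,b\|\tilde f-f^*\|_2$. The risk bound follows from (10) and (11).

*The size.* Let $\Pi$ be the spectral projection of $\Gamma$ on $[\lambda,\infty)$. It acts on the values of functions in $V^p$ as an orthogonal projection of rank $\operatorname{rank}\Pi\cdot\dim V$, and
$$\|(I-\Pi)\xi(z)\|_n^2\le ds(x)^2|(I-\Pi)\tilde\alpha(z)|^2.$$
By (1) and (4),
$$N_\lambda(A_\pi)\le\operatorname{rank}\Pi\cdot\dim V+\frac{28d}\lambda\Big(P_n|(I-\Pi)\alpha^*|^2+P_n|\tilde\alpha-\alpha^*|^2\Big).$$
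Both $\operatorname{rank}\Pi$ and $P|(I-\Pi)\alpha^*|^2/\lambda$ are at most $2N_\lambda(\Gamma)$.

Under (S), $P|\tilde\alpha-\alpha^*|^2\le b^2\|\tilde f-f^*\|_2^2$. Under (L), each $\tilde\alpha_j-\alpha_j^*$ is bounded by 2 and has constant sign given $X$, so $P|\tilde\alpha-\alpha^*|^2\le2b\|\tilde f-f^*\|_2$. By (11), the expectation is at most $C\lambda T$ in both cases. As $\dim V\le Cd\log n$ and $|S|\le m$, the size bound follows.

Lastly, $1/(n\pi_i)\le4/\lambda\le n$ always holds. The weights are thus multiples of $n^{-3}$ bounded by $2n$, and take $O(\log n)$ bits each. $\blacksquare$

### A.5. Output dimensions

**Proof (Proposition 2)** For least squares, $\Gamma\preceq\mathbb E\,Y\otimes Y$, which proves the claim.

Otherwise, let $\beta=1$ for quantiles and $\beta=2$ for expectiles. Given $J\le r$, split the levels into $J$ blocks of at most $2r/J$ consecutive levels. Let $\Pi$ be the projection on the vectors that are, for each response, affine in $\tau$ on each block. Its rank is at most $2qJ$. We claim that, almost surely,
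$$|(I-\Pi)\alpha^*|^2\le CJ^{1-2\beta}.$$

Fix $x$ and one response $Y'$, with observed value $y$. Let $\theta_\tau$ be its conditional quantile or expectile, which is nondecreasing in $\tau$. For quantiles, the dual vector is $\tau-\mathrm I_{y<\theta_\tau}$. It is affine on all blocks but one, which proves the claim.

For expectiles, $\theta_\tau$ is the zero of $t\mapsto(1-\tau)\mathbb E(t-Y')_+-\tau\mathbb E(Y'-t)_+$, where expectations are conditional on $x$. This function has slope at least $1/4$, so $\theta_\tau$ is Lipschitz in $\tau$. If $F$ is the conditional distribution function, then for almost all $\tau$,
$$\theta_\tau'=\frac{\mathbb E|Y'-\theta_\tau|}{\tau(1-F(\theta_\tau))+(1-\tau)F(\theta_\tau)}.$$
This expression is bounded and has total variation at most $C$, because $F(\theta_\tau)$ is monotone. The dual vector $|\tau-\mathrm I_{y<\theta_\tau}|(y-\theta_\tau)$ is Lipschitz in $\tau$. Its derivative $|y-\theta_\tau|-|\tau-\mathrm I_{y<\theta_\tau}|\theta_\tau'$ also has variation at most $C$. On a block where this variation is $v$, linear interpolation makes an error of at most $v/J$. The mean squared error is thus at most $2J^{-3}\sum v^2\le CJ^{-3}$, as claimed.

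By (1), $N_\lambda(\Gamma)\le2qJ+CJ^{1-2\beta}/\lambda$. If $q\lambda\le1$ and $J=\lceil(q\lambda)^{-1/(2\beta)}\rceil\le r$, this is at most $Cq(q\lambda)^{-1/(2\beta)}=CD_{\rm out}(\lambda)$. In the remaining cases, use $N_\lambda(\Gamma)\le\min(qr,C/\lambda)$. $\blacksquare$

**Proof (Theorem 3, part 1)** Apply Theorem 1 with $d=D_{\rm in}(\lambda)$, together with Proposition 2. This suffices whenever $T\le D_{\rm out}(\lambda)$.

The only other case is quantile regression with $p<\lambda^{-1/2}$, where $D_{\rm out}(\lambda)=p$. There, send the centres and the $p\dim V$ coefficients of $\tilde f$ in the Gram–Schmidt $\mathcal H$-orthonormal basis of $V$, rounded to multiples of $1/n$. The cost is $O(pd\log n)$. Rounding contributes a squared error of at most $\dim V/n^2\le\lambda$, and (11) concludes. $\blacksquare$

## Appendix B. Lower bounds

### B.1. Two lemmas

**Lemma 6** *Let $\mathcal A$ be a subset of the unit ball of a separable Hilbert space, and let $D$ be the supremum of $N_\lambda(\mathbb E\,v\otimes v)$ over laws on $\mathcal A$. Then $\mathcal A$ contains $M=\lfloor D/8\rfloor$ vectors whose Gram matrix is at least $\lambda MI$.*

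**Proof** By the law of large numbers in trace norm, some empirical measure on $N$ points of $\mathcal A$ has effective dimension at least $D/2$. Let $G$ be the Gram matrix of these points and $A=G(G+N\lambda)^{-1}$. Then $0\preceq A\preceq I$ and $\operatorname{tr}A\ge D/2$.

By restricted invertibility (Spielman and Srivastava, 2012), an $N\times N$ matrix with $0\preceq A\preceq I$ has a principal submatrix of size $\lfloor\operatorname{tr}A/4\rfloor$ whose eigenvalues are at least $\operatorname{tr}A/(4N)$. Since $G\succeq N\lambda A$, the lemma follows. $\blacksquare$

Applied to the kernel sections, Lemma 6 gives $d_0=\lfloor D_{\rm in}(\lambda)/8\rfloor\ge40$ inputs $x_1,\dots,x_{d_0}$. Any real values $v_k$ at these inputs have an interpolant in $\mathcal H$ with squared norm at most $\sum_kv_k^2/(\lambda d_0)$.

Let $(\mu_\omega)$ be a family of output laws indexed by a random $\omega$, and let $\mu_0$ be a reference law. Denote by $\theta_\omega$ and $\theta_0$ the corresponding minimizers of $\mathbb E\ell(Y-\theta)$. Draw $\omega_1,\dots,\omega_{d_0}$ independently. Let $X$ be uniform on the $x_k$, and let $Y$ have law $\mu_{\omega_k}$ given $X=x_k$.

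If $|\theta_0|\le1$ and $|\theta_\omega-\theta_0|\le\sqrt\lambda$, interpolation gives a target of norm at most $\|\mathbb 1\|_{\mathcal H}+1\le R$. If these two bounds hold in each coordinate, so does the bound on the norm.

**Lemma 7** *Suppose that, for some $M\ge1/3$ and $\chi,\gamma>0$,*
$$\int\Big(\frac{d\mu_\omega}{d\mu_0}\Big)^2d\mu_0\le e^\chi\ \text{ for all }\omega,\qquad\mathbb E_\omega e^{-M|\theta_\omega-v|^2/\gamma}\le e^{-M}\ \text{ for all }v\in\mathbb R^p.$$
*A scheme whose expected cost is at most $d_0M/(32(3\log n+\chi))$ under each of the above distributions has risk at least $\gamma/8$ under one of them.*

**Proof** Say that the decoder *succeeds* if $\|\hat f-f^*\|_2^2\le\gamma/2$. By Markov's inequality and the independence of the $\omega_k$, any fixed function succeeds with probability at most $e^{-d_0M/2}$.

Let $t=d_0M/(8(3\log n+\chi))$. At most $2n^{3t}$ pairs made of a list of indices and a bit string have cost at most $t$. Fix one such pair and feed the corresponding message to the decoder. If all outputs had law $\mu_0$, the result would be independent of the $\omega_k$, and would succeed with probability at most $e^{-d_0M/2}$. The likelihood ratio of the listed observations has second moment at most $e^{\chi t}$. By the Cauchy–Schwarz inequality, the true probability of success is at most $e^{\chi t/2-d_0M/4}$.

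By a union bound, the scheme succeeds at cost at most $t$ with probability at most $2e^{-d_0M/8}\le1/2$. Its cost exceeds $t$ with probability at most $1/4$. It therefore fails with probability at least $1/4$, and its average risk is at least $\gamma/8$. $\blacksquare$

We now prove part 2 of Theorem 3 by constructing suitable families.

### B.2. Least mean squares

Lemma 6 gives $M=\lfloor D_{\rm out}(\lambda)/8\rfloor\ge1$ points $y_1,\dots,y_M\in\mathcal Y$ with Gram matrix $G\succeq\lambda MI$. Let $\omega$ be standard Gaussian in $\mathbb R^M$, with its usual Euclidean norm, and put $h=\frac12\sqrt{\lambda M}\,G^{-1/2}\omega$.

Each $h_k$ has standard deviation at most $1/2$. By the inequality of Šidák (1967),
$$\mathbb P\big(\max_k|h_k|\le\tfrac12\big)\ge\prod_k\mathbb P\big(|h_k|\le\tfrac12\big)\ge e^{-M/2}.$$
Also, $\mathbb P(\|\omega\|^2>16M)\le e^{-3M}$. We condition $\omega$ on the event $\{\max_k|h_k|\le\frac12,\ \|\omega\|^2\le16M\}$, which has probability at least $e^{-M}$.

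Let $\mu_\omega$ give mass $(1+h_k)/(2M)$ to each $y_k$ and the remaining mass to 0. Let $\mu_0$ correspond to $h=0$. The density ratio is at most $3/2$, so we may take $\chi=1$. Moreover,
$$\theta_\omega-\theta_0=\frac1{2M}\sum_kh_ky_k=\frac14\sqrt{\frac\lambda M}\;U\omega,$$
where $U$ is a linear isometry. In particular $|\theta_\omega-\theta_0|\le\sqrt\lambda$, so the distributions belong to the class.

Take $\gamma=\lambda/432$. For every $v$ there is $v'\in\mathbb R^M$ such that $M|\theta_\omega-v|^2/\gamma\ge27\|\omega-v'\|^2$. A Gaussian integral then gives
$$\mathbb E_\omega e^{-M|\theta_\omega-v|^2/\gamma}\le e^M\,55^{-M/2}\le e^{-M}.$$
Lemma 7 concludes. $\blacksquare$

### B.3. Quantile and expectile regression

Let $\beta$ be as in Section A.5. Under $\mu_0$, the $q$ responses are independent and uniform on $[0,1]$. Their quantile is $\theta_0(\tau)=\tau$, and their expectile is $\theta_0(\tau)=\sqrt\tau/(\sqrt\tau+\sqrt{1-\tau})$. In both cases $\frac12\le\theta_0'\le1$ on $[\frac14,\frac34]$.

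*Construction.* Put
$$J=\max\Big(1,\big\lfloor\min\big(r/8,\ (q\lambda)^{-1/(2\beta)}\big)\big\rfloor\Big),\qquad w=\frac1{64J}.$$
For $j\le J$, let $k_j=1+(j-1)\lceil r/(8J)\rceil$ and $t_j=\theta_0(\tau_{k_j})$. Then $\tau_{k_j}\le3/8$, and the $t_j$ are at least $2w$ apart. Let $\mathcal T_j$ be the set of levels in $[\tau_{k_j},\tau_{k_j}+w/2]$. These sets are disjoint. Each contains at least $rw$ levels, all smaller than $2/5$.

Fix a smooth function $\Lambda$ with values in $[0,1]$, supported on $[-1,1]$ and equal to 1 on $[-\frac12,\frac12]$. Let $\delta=c_1\sqrt\lambda$, where $c_1\le1/4$ is a small absolute constant. Let $\omega$ be uniform on $\{\pm1\}^{q\times J}$. Under $\mu_\omega$, the responses are independent, and response $l$ has density $1+g_l^{(\beta)}$ on $[0,1]$. Here $g_l^{(\beta)}$ is the derivative of order $\beta$ of
$$g_l(t)=\delta\sum_j\omega_{lj}\Lambda\big((t-t_j)/w\big).$$
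For $c_1$ small, $|g_l^{(\beta)}|\le\frac12\sqrt\lambda J^\beta\le\frac12$. The densities are therefore valid, and we may take $\chi=q\lambda J^{2\beta}$. For quantiles, the bounds on $\Psi_j$ in (L) hold with $a=1/4$ and $b=2$.

*The targets.* The target of response $l$ at level $\tau$ is the zero of the derivative $\Phi_\omega$ of its expected loss.

- For quantiles, $\Phi_\omega=\Phi_0+g_l$, and its slope on $[0,1]$ lies in $[\frac12,\frac32]$.
- For expectiles, writing $Y'$ for the response, $\Phi_\omega(t)=(1-2\tau)\mathbb E(t-Y')_+ +\tau(t-\mathbb EY')$. The perturbation preserves the mean, so $\Phi_\omega=\Phi_0+(1-2\tau)g_l$. The slope lies in $[\frac14,\frac34]$.

Evaluating $\Phi_\omega$ at $\theta_0(\tau)$ shows that every coordinate of $\theta_\omega-\theta_0$ has absolute value at most $4\delta\le\sqrt\lambda$. The distributions thus belong to the class. It also shows that
$$-\omega_{lj}\big(\theta_\omega(l,\tau)-\theta_0(\tau)\big)\ge\delta/8\qquad\text{for all }\tau\in\mathcal T_j.$$

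*Separation.* Fix $v\in\mathbb R^p$ and a pair $(l,j)$. For at least half of the levels in $\mathcal T_j$, the differences $v(l,\tau)-\theta_0(\tau)$ are all nonnegative or all nonpositive. One of the two values of $\omega_{lj}$ therefore contributes at least $c\lambda/(qJ)$ to $|\theta_\omega-v|^2$, whatever the other signs. Hence $|\theta_\omega-v|^2\ge c\lambda K/(qJ)$, where $K$ is binomial with parameters $qJ$ and $1/2$. Since $\mathbb Ee^{-K}\le e^{-qJ/3}$, Lemma 7 applies with $M=qJ/3$ and $\gamma=c\lambda/3$.

The resulting threshold on the cost is of order
$$\frac{d_0\,qJ}{\log n+q\lambda J^{2\beta}}.$$
If $q\lambda\le1$, then $q\lambda J^{2\beta}\le1$ and $qJ\ge cD_{\rm out}(\lambda)$. If $q\lambda>1$, then $J=1$ and the ratio is at least $d_0/(2\lambda\log n)$. In both cases the threshold is at least $cD_{\rm in}(\lambda)D_{\rm out}(\lambda)/\log n$. This completes the proof of Theorem 3. $\blacksquare$
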